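\documentclass[prl,reprint,a4paper,longbibliography,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator\tr{Tr}
\DeclareMathOperator\vol{vol}
\def\id{\mathbb{I}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\lat{\chi_{\mathrm{lat}}}

\begin{document}

\title{Lattice strategies for shadow tomography beyond the Clifford bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of copies needed to estimate a set of Pauli observables without quantum memory is governed by a parameter $\delta$ of their frustration graph. Xu \emph{et al.} placed $\delta$ between the inverse fractional chromatic number, which Clifford measurements attain, and an inverse Lov\'asz number. We refine the lower bound for all graphs by allowing short vectors of symplectic lattices in place of independent sets, and we prove that the gain can be exponential. There are sets of $n$-qubit Pauli observables for which every adaptive single-copy Clifford protocol needs $2^{n-o(n)}$ copies, whereas one fixed circuit of $O(n^2\log^2 n)$ gates needs only $2^{0.531n}$. The Clifford cost can thus be the power $1.884$ of the optimal cost, where the best previous exponent was $1.038$. The same exponents are approached with measurements on blocks of constant size. As applications, we obtain graphs on $v$ vertices with independence number $O(\log v)$ and beta number at least $v^{0.469}$, and we raise the lower bound on the exponent in the fractional coloring problem of King \emph{et al.} from $2.076$ to $3.768$.
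\end{abstract}

\maketitle

{\it Introduction.---}
Observables that do not commute compete for the same copy of a quantum state. Shadow tomography~\cite{Aaronson,HKP} asks how few copies suffice to predict many such observables at once. In the memoryless setting, which is the one available on most devices, copies are measured one at a time and only classical data are kept. The simplest memoryless strategies use Clifford circuits, and it is natural to ask how much is lost by restricting to them.

We study this question for a set $\{S_1,\ldots,S_v\}$ of $n$-qubit Pauli observables, all of whose expectation values are to be estimated within an error $\epsilon$. Up to logarithmic factors, the optimal number of copies is $1/(\epsilon^2\delta)$, where $\delta$ is the sample complexity parameter of Chen, Gong and Ye~\cite{CGY}. With Clifford measurements it is $\chi_f(G)/\epsilon^2$, where $\chi_f(G)$ is the fractional chromatic number of the graph $G$ of anticommuting pairs~\cite{CGY,KGKB}. The main theorem of Xu, Ye, Wang, Ko{\ss}mann, Schwonnek and Winter~\cite{Source} states that
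\begin{equation}\label{eq:source}
 1/\chi_f(G)\le\delta\le 1/\vartheta(\bar G),
\end{equation}
where $\vartheta(\bar G)$ is the Lov\'asz number of the complement. The lower bound is an equality for $\hbar$-perfect graphs~\cite{Source,hperfect}. For other graphs, Ref.~\cite{Source} finds better strategies by numerical optimization.

The product $\delta\chi_f$ measures the advantage over Clifford measurements, and the known advantages are small. The antiheptagon has $\delta\chi_f\approx1.047$~\cite{XSW,Source}. Its lexicographic powers, considered in Ref.~\cite{XSW}, were used by Stempin, Llorens and Huber~\cite{SLH} to disprove a coloring conjecture of King, Gosset, Kothari and Babbush~\cite{KGKB}. They give $\chi_f\approx\delta^{-1.038}$, the largest separation that we know of. It was therefore conceivable that Clifford measurements are close to optimal for every graph.

Here we show that they are not. We introduce a graph parameter $\lat\le\chi_f$ that can replace $\chi_f$ in Eq.~\eqref{eq:source}, together with a measurement that achieves it. We then find Pauli sets with $\chi_f=2^{n-o(n)}$ and $\lat\le e^{n/e}<2^{0.531n}$. Since $\chi_f\le2^n+1$ for every Pauli set~\cite{MUB}, these sets are almost as hard for Clifford measurements as the set of all Pauli observables. Table~\ref{tab:compare} compares the resulting exponents with the earlier ones.

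The improved strategy also respects limited resources. It couples each qubit to one small register of an ancilla that is prepared in advance by a circuit of polynomial size. A variant acts only on blocks of constant size.

\begin{table}[b]
\caption{Separations given by lexicographic powers of the antiheptagon~\cite{XSW,SLH}, and lower bounds proved here. Exponents are rounded to three decimals. The exponent $\kappa$ is defined in Eq.~\eqref{eq:kappa}.}
\label{tab:compare}
\begin{tabular}{lll}
\hline\hline
Quantity & Earlier & This work\\
\hline
$\chi_f$ in terms of $\delta$ & $\delta^{-1.038}$ & $\delta^{-1.884}$\\
$\delta\chi_f$ in terms of $v$ & $v^{0.024}$ & $v^{0.469}$\\
$\beta$ in terms of $\alpha$ & $\alpha^{1.066}$ & $2^{\Omega(\alpha)}$\\
Coloring exponent $\kappa$ & $2.076$ & $3.768$\\
\hline\hline
\end{tabular}
\end{table}

\subsection*{Bounding the Sample Complexity}

{\it Frustration graphs and beta numbers.---}
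Throughout, the $S_i$ are distinct tensor products of Pauli matrices, none equal to the identity. Their frustration graph $G$ has vertex set $V=\{1,\ldots,v\}$, with $i$ and $j$ adjacent when $S_iS_j=-S_jS_i$. For weights $w_i\ge0$, let $\alpha(G,w)$ be the largest weight of an independent set. The beta number~\cite{XSW} and the sample complexity parameter~\cite{CGY,Source} are
\begin{align}
 \beta(G,w)&=\max_\rho\sum\nolimits_i w_i\langle S_i\rangle_\rho^2,\\
 \delta&=\min_{w\in\mathcal D}\beta(G,w),\label{eq:delta}
\end{align}
where $\mathcal D$ is the set of probability vectors. We omit $w$ when all weights equal one. The fractional chromatic number is the least total weight of independent sets that covers every vertex with weight at least one. By linear programming duality, $1/\chi_f(G)=\min_{w\in\mathcal D}\alpha(G,w)$. In particular, $\chi_f(G)\ge v/\alpha(G)$.

{\it Lattice representations.---}
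A \emph{lattice representation} in $G$ consists of a subset $W\subseteq V$ and vectors $z_i\in\mathbb C^r$ for $i\in W$, in any dimension $r$, such that
\begin{equation}\label{eq:rep}
 \operatorname{Im}\langle z_i,z_j\rangle\in
 \begin{cases}
 2\Z+1,& i,j\text{ adjacent},\\
 2\Z,&\text{otherwise},
 \end{cases}
\end{equation}
for all $i,j\in W$. Its \emph{profile} $g\in[0,1]^V$ is given by
\begin{equation}
 g_i=e^{-\pi\|z_i\|^2/2}\quad(i\in W),\qquad g_i=0\quad(i\notin W).
\end{equation}
We define the \emph{lattice chromatic number} by
\begin{equation}\label{eq:lat}
 \lat(G)=\inf\Big\{\sum\nolimits_\mu x_\mu:\ \sum\nolimits_\mu x_\mu g^{(\mu)}_i\ge1\ \ \forall i\Big\},
\end{equation}
where the infimum runs over finite families of profiles $g^{(\mu)}$ and numbers $x_\mu\ge0$. An independent set, with all $z_i=0$, is a lattice representation whose profile is its indicator vector. Hence $\lat\le\chi_f$.

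\begin{theorem}\label{thm:bound}
For every set of Pauli observables with frustration graph $G$,
\begin{equation}
 \delta\ge1/\lat(G)\ge1/\chi_f(G).
\end{equation}
Moreover, a nonadaptive memoryless protocol estimates all $\langle S_i\rangle_\rho$ within $\epsilon$, with probability at least $2/3$, from $O(\lat(G)\log(2v)/\epsilon^2)$ copies.
\end{theorem}

The proof is in Supplemental Material (SM) Sec.~\ref{sec:A}. By Eq.~\eqref{eq:rep}, the bosonic displacement operators associated with the $z_i$ obey the same commutation relations as the $S_i$, as they do in Gottesman--Kitaev--Preskill (GKP) codes~\cite{GKP}. Tensoring the two families gives commuting unitaries. We measure these jointly with the bosonic modes in the vacuum, which attenuates the $i$-th signal by $\sqrt{g_i}$. Removing anticommutation with an ancilla is a known device~\cite{Jiang}. The link between ancilla or seed states and joint Pauli measurements is developed in Refs.~\cite{CGY,MFP}, and Ref.~\cite{CEF} treats the different task of shadow tomography of GKP-encoded states.

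{\it An exponential gain.---}
Our main result shows how far the new bound can exceed the old one.

\begin{theorem}\label{thm:gap}
For every $\eta\in(0,1)$ and all sufficiently large $n$, there is a set of $v=\lceil2^{(1-\eta)n}\rceil$ Pauli observables on $n$ qubits whose frustration graph satisfies
\begin{equation}
 \alpha(G)\le18n/\eta,\qquad \lat(G)\le e^{n/e}.
\end{equation}
Consequently, $\delta\ge e^{-n/e}$ and $\chi_f(G)\ge\eta\,2^{(1-\eta)n}/(18n)$.
\end{theorem}

Letting $\eta$ decrease slowly with $n$ gives sets with
\begin{equation}
 \chi_f=2^{n-o(n)}\ge\delta^{-e\ln2+o(1)},\qquad e\ln2=1.8841\ldots,
\end{equation}
and $\delta\chi_f\ge2^{0.469n}$ for large $n$.

The construction starts from a real symmetric $n\times n$ matrix $M$. For $b\in\Z^n$, let $a(b)$ be the integer vector nearest to $Mb$, with ties broken by a fixed rule, and put $\theta(b)=a(b)-Mb$. Given constants $s,t>0$, we keep the nonzero $b$ with
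\begin{equation}\label{eq:short}
 \|b\|\le t\sqrt n,\qquad\|\theta(b)\|\le s\sqrt n,
\end{equation}
and assign to $b$ the Pauli observable proportional to $X^bZ^{a(b)}$. With $\lambda=t/s$, define
\begin{equation}\label{eq:z}
 z(b)=\lambda^{-1/2}\,b+i\lambda^{1/2}\,\theta(b).
\end{equation}
Since $M$ is symmetric,
\begin{align}
 \operatorname{Im}\langle z(b),z(b')\rangle&=b\cdot\theta(b')-\theta(b)\cdot b'\nonumber\\
 &=b\cdot a(b')-a(b)\cdot b'.\label{eq:integer}
\end{align}
This is an integer, and it is odd exactly when the two observables anticommute. We thus have a lattice representation of the whole graph, with $\|z(b)\|^2\le2stn$ and profile at least $e^{-\pi stn}$. For random $M$, about $(2\pi e\,st)^n$ vectors satisfy Eq.~\eqref{eq:short} on average. Taking $st$ just below $1/(\pi e)$ gives almost $2^n$ observables with profile at least $e^{-n/e}$. Lattices of this form were introduced by Buser and Sarnak~\cite{BS} and applied to GKP codes by Harrington and Preskill~\cite{HP}.

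The main work is to exclude large commuting subsets. There are $2^{\Theta(n^2)}$ maximal commuting subgroups, and a union bound over them requires control of $Dn$ vectors at a time for a large constant $D$. So many vectors are always linearly dependent. We get around this by majorizing the condition on $\theta(b)$ with a trigonometric polynomial of bounded degree, which is sensitive only to linear relations with bounded coefficients. We then show that every exponentially large set of short integer vectors contains $Dn$ vectors that satisfy no such relation, even on a small fraction of the coordinates. The full proof is in SM Sec.~\ref{sec:B}.

One may ask whether $\chi_f=2^{n-o(n)}$ is compatible with a subexponential value of $1/\delta$. The following upper bound rules this out.

\begin{theorem}\label{thm:ceiling}
There is an absolute constant $c\in(0,1)$ such that every set of $n$-qubit Pauli observables satisfies
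\begin{equation}
 \delta^3\le128\cdot2^n\,\chi_f(G)^{-1-c}.
\end{equation}
In particular, $\delta\chi_f(G)=O(2^{(1-c/6)n})$.
\end{theorem}

The proof, in SM Sec.~\ref{sec:C}, adapts arguments from tolerant stabilizer testing~\cite{ABD,BDH} and rests on the polynomial Freiman--Ruzsa theorem~\cite{GGMT}. The largest advantage on $n$ qubits therefore lies between $2^{0.469n}$ and $O(2^{(1-c/6)n})$.

\subsection*{Block local measurements}

Suppose now that a partition $\tau$ divides the qubits into $k$ blocks that must be measured separately. Write $S_i=\bigotimes_jS_{i,j}$, let $G_j$ be the frustration graph of the list $(S_{i,j})_i$, and let $G^{(\tau)}$ be the union of the edge sets of the $G_j$. The relevant parameter $\delta_\tau$ is obtained from Eq.~\eqref{eq:delta} by maximizing only over product states~\cite{Source}. Reference~\cite{Source} proves $\delta_\tau\ge1/\chi_f(G^{(\tau)})$, the value attained by block local Clifford measurements, with equality for blocks of at most two qubits.

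Define $\lat^{(\tau)}$ as in Eq.~\eqref{eq:lat}, using as profiles the entrywise products of one profile from each $G_j$.

\begin{theorem}\label{thm:local}
For every Pauli set and every partition $\tau$,
\begin{equation}
 \delta_\tau\ge1/\lat^{(\tau)}\ge1/\chi_f(G^{(\tau)}).
\end{equation}
For every $\eta\in(0,1)$ there is a block size $m$ such that, for all $k\ge1$, some Pauli set on $n=km$ qubits, divided into $k$ blocks of size $m$, has
\begin{equation}
 \delta_\tau\ge e^{-n/e},\qquad\chi_f(G^{(\tau)})\ge2^{(1-\eta)n}.
\end{equation}
\end{theorem}

The proof is in SM Sec.~\ref{sec:D}. Thus block local Clifford measurements, although optimal for pairs of qubits, lose almost the full factor found in Theorem~\ref{thm:gap} once the blocks exceed a constant size.

\subsection*{Measurement strategies}

For the sets of Theorem~\ref{thm:gap}, the bosonic modes can be replaced by registers of $O(\log n)$ qubits, each holding an integer $y_j$. The ancilla is a truncation of
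\begin{equation}\label{eq:ancilla}
 |\Phi\rangle\propto\sum_{y\in\Z^n}e^{-\pi\|y\|^2/(2\lambda)}\,e^{i\pi y\cdot My/2}\,|y\rangle.
\end{equation}
Let $T|y\rangle=|y+1\rangle$ and $R|y\rangle=(-1)^y|y\rangle$ on one register. Each round consists of three steps.
\begin{enumerate}
 \item Prepare the ancilla.
 \item For each $j$, measure the commuting unitaries $X_j\otimes T_j$ and $Z_j\otimes R_j$ on qubit $j$ and register $j$.
 \item For the observable indexed by $b$, raise these outcomes to the powers $b_j$ and $a_j(b)$, multiply over $j$, and divide by a known constant.
\end{enumerate}

We compare this with protocols whose measurements have effects that are nonnegative combinations of projectors onto stabilizer states. Such \emph{stabilizer measurements} include Clifford circuits with stabilizer ancillas, intermediate measurements and feedforward.

\begin{theorem}\label{thm:circuit}
The sets in Theorem~\ref{thm:gap} can be chosen so that the following holds for all $0<\epsilon\le1/6$. A fixed single-copy circuit, with $O(n\log n)$ ancilla qubits and $O(n^2\log^2n)$ one- and two-qubit gates, estimates all expectation values within $\epsilon$, with probability at least $2/3$, from
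\begin{equation}
 O(n\,e^{n/e}/\epsilon^2)
\end{equation}
copies. Every adaptive protocol using single-copy stabilizer measurements needs $\Omega(\eta\,2^{(1-\eta)n}/(n\epsilon^2))$ copies for this task.
\end{theorem}

The proof is in SM Sec.~\ref{sec:E}. The lower bound follows from Theorem~\ref{thm:gap} by the testing argument of Ref.~\cite{CGY}.

\subsection*{Application: Uncertainty relations and large expectation values}

Hastings and O'Donnell~\cite{HO} and de Gois, Hansenne and G\"uhne~\cite{dGHG} raised the question of whether $\sum_i\langle S_i\rangle^2$ is bounded by the largest number $\alpha(G)$ of commuting observables. The counterexamples of Ref.~\cite{XSW} reach $\beta\approx\alpha^{1.066}$. Theorem~\ref{thm:gap} shows that $\beta$ can be exponential in $\alpha$.

A related question arises in two-copy shadow tomography. Let $G_\epsilon(\rho)$ be the frustration graph of all Pauli observables with $|\langle S\rangle_\rho|\ge\epsilon$, and consider the bound
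\begin{equation}\label{eq:kappa}
 \chi_f(G_\epsilon(\rho))\le C\epsilon^{-\kappa}
\end{equation}
for all $n$, all $\rho$ and all $\epsilon\in(0,1)$. Reference~\cite{KGKB} conjectured that it holds with $\kappa=2$. Reference~\cite{SLH} proved that it requires $\kappa\ge2.07598$ and asked whether any $\kappa$ suffices.

\begin{corollary}\label{cor:app}
(i) There are graphs with arbitrarily many vertices $v$ such that $\alpha(G)=O(\log v)$ and $\beta(G)\ge v^{0.469}$.

(ii) The bound~\eqref{eq:kappa} fails for every $\kappa<2e\ln2=3.768\ldots$, even if $C$ may grow as $2^{o(n)}$.
\end{corollary}

The short proof is in SM Sec.~\ref{sec:F}.

{\it Conclusion and outlook.---}
Covering the frustration graph by lattice representations gives a lower bound on the sample complexity parameter that contains the fractional coloring bound and can exceed it exponentially. The gain is realized by circuits of polynomial size, and it survives a restriction to blocks of constant size.

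We have not determined the largest possible separation, and we do not know whether $e^{-n/e}$ is the true order of $\delta$ for our sets. Nor do our results decide whether Eq.~\eqref{eq:kappa} holds for some finite $\kappa$. The matrix $M$ comes from a probabilistic argument that needs large $n$. Explicit matrices, and instances small enough for present devices, remain to be found.

\onecolumngrid
\setcounter{secnumdepth}{4}
\renewcommand\thesection{\Alph{section}}
\section*{Supplemental Material}

Section~\ref{sec:A} turns lattice representations into measurements (Theorem~\ref{thm:bound}). Section~\ref{sec:B} constructs the separating Pauli sets (Theorem~\ref{thm:gap}), and Sec.~\ref{sec:C} bounds the separation from above (Theorem~\ref{thm:ceiling}). Section~\ref{sec:D} treats block local measurements (Theorem~\ref{thm:local}). Section~\ref{sec:E} analyzes the circuit and the stabilizer protocols (Theorem~\ref{thm:circuit}), and Sec.~\ref{sec:F} derives the applications (Corollary~\ref{cor:app}). We identify a Pauli observable proportional to $X^bZ^a$ with its \emph{label} $(a,b)\bmod 2\in\F_2^{2n}$.

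\section{The lattice bound}
\label{sec:A}

\begin{lemma}\label{lem:ancilla}
Let $(S_i)_{i\in W}$ be a finite list of $n$-qubit Pauli observables, with repetitions and the identity allowed. Let $U_i$ be unitaries on an ancilla Hilbert space such that $U_i,U_j$ commute when $S_i,S_j$ commute and anticommute otherwise. Let $|\Phi\rangle$ be a unit vector and put $u_i=\langle\Phi|U_i|\Phi\rangle$.
\begin{enumerate}
 \item[(a)] There is a measurement on the $n$ qubits with outcomes $(\xi_i)_{i\in W}$, where $|\xi_i|=1$, such that $\E\,\xi_i=u_i\langle S_i\rangle_\rho$ for every input $\rho$.
 \item[(b)] There is a random $n$-qubit state $\sigma$ with $\E\langle S_i\rangle_\sigma^2\ge|u_i|^2$ for all $i\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unitaries $S_i\otimes U_i$ commute, so they have a joint spectral measure $\Pi$ on the torus of dimension $|W|$. The POVM $F=\langle\Phi|\Pi|\Phi\rangle$ on the qubits satisfies
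\begin{equation}\label{eq:povm}
 \int\xi_i\,F(d\xi)=u_iS_i,
\end{equation}
which proves (a). Let $P=2^{-n}\tr F$, a probability measure. By the Radon--Nikodym theorem, $F(d\xi)=2^n\sigma_\xi\,P(d\xi)$ with density matrices $\sigma_\xi$. Multiplying Eq.~\eqref{eq:povm} by $2^{-n}S_i$ and taking the trace gives $\int\xi_i\langle S_i\rangle_{\sigma_\xi}P(d\xi)=u_i$. The Cauchy--Schwarz inequality yields (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
On $r$ bosonic modes, the displacement operators $D(\zeta)$, $\zeta\in\mathbb C^r$, satisfy
\begin{equation}
 D(\zeta)D(\zeta')=e^{-2i\operatorname{Im}\langle\zeta,\zeta'\rangle}D(\zeta')D(\zeta),\qquad
 \langle0|D(\zeta)|0\rangle=e^{-\|\zeta\|^2/2}.
\end{equation}
Given a lattice representation, take $U_i=D(\sqrt{\pi/2}\,z_i)$ and let $|\Phi\rangle$ be the vacuum. By Eq.~\eqref{eq:rep}, Lemma~\ref{lem:ancilla} applies with $u_i=\sqrt{g_i}$. Part (b) gives $\sum_iw_ig_i\le\beta(G,w)$ for every $w\ge0$.

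Let $(x_\mu,g^{(\mu)})$ be feasible in Eq.~\eqref{eq:lat}. Put $x=\sum_\mu x_\mu$ and $h_i=\sum_\mu x_\mu g_i^{(\mu)}\ge1$. For every $w\in\mathcal D$,
\begin{equation}\label{eq:cover}
 1\le\sum_iw_ih_i=\sum_\mu x_\mu\sum_iw_ig_i^{(\mu)}\le x\,\beta(G,w).
\end{equation}
Hence $\delta\ge1/\lat(G)$. The inequality $\lat\le\chi_f$ was shown in the main text.

For the protocol, take $x\le2\lat(G)$. Choose $\mu$ with probability $x_\mu/x$, perform the measurement of part (a) for that representation, and record
\begin{equation}
 \hat S_i=\frac{x}{h_i}\sqrt{g_i^{(\mu)}}\;\operatorname{Re}\xi_i,
\end{equation}
with $\hat S_i=0$ if $g_i^{(\mu)}=0$. Then $\E\hat S_i=\langle S_i\rangle_\rho$ and $\E\hat S_i^2\le x/h_i\le x$. The median of $O(\log(2v))$ means, each over $O(x/\epsilon^2)$ rounds, estimates all $v$ values within $\epsilon$ with probability at least $2/3$.
\end{proof}

\section{Pauli sets from random symplectic lattices}
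\label{sec:B}

\subsection{Vectors without small relations}

Call integer vectors $y_1,\ldots,y_\ell$ \emph{$K$-dissociated} if $\sum_lc_ly_l\ne0$ for every nonzero $c\in\{-K,\ldots,K\}^\ell$. Bounding a list size by extracting an independent sublist is an idea from the list decoding of random linear codes~\cite{ZP}. We need sublists much longer than the dimension. The next lemma provides them by combining a shattering argument in the style of Natarajan and Pajor~\cite{Natarajan,Pajor} with random detecting matrices~\cite{ER}.

\begin{lemma}\label{lem:diss}
For all $t\ge1$ and $\gamma>0$ there is $\nu_0>0$ with the following property. Fix $\nu\in(0,\nu_0]$, an integer $K\ge1$ and $D\ge1$. Let $n$ be sufficiently large, and put $d=\lfloor\nu n\rfloor$ and $\ell=\lceil Dn\rceil$. Suppose that $A\subseteq\Z^n$ consists of more than $2^{\gamma n}$ vectors of norm at most $t\sqrt n$. Then there are a set $I$ of $d$ coordinates and vectors $b_1,\ldots,b_\ell\in A$ whose restrictions to $I$ are $K$-dissociated.
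\end{lemma}

\begin{proof}
A \emph{box} of dimension $|I|$ is a set $\prod_{j\in I}\{p_j,q_j\}\subseteq\Z^I$ with $p_j<q_j$. There is one box of dimension zero. Say that $A$ \emph{shatters} a box if the box is contained in the projection of $A$ to $\Z^I$.

\smallskip
\noindent\textit{Counting shattered boxes.}\enspace
Every finite nonempty $A\subseteq\Z^n$ shatters at least $|A|$ boxes. This is clear for $n=0$. For $n\ge1$, split $A$ into slices according to the last coordinate, and regard each slice as a subset of $\Z^{n-1}$. Consider a box shattered by exactly $h\ge1$ slices. The set $A$ shatters this box, and also its $\binom h2$ extensions by a pair of the corresponding values of the last coordinate. Since $1+\binom h2\ge h$, summing over boxes and applying the induction hypothesis to the slices proves the claim.

\smallskip
\noindent\textit{Finding a large box.}\enspace
A shattered box is determined by the vectors $p$ and $q$, extended by zero outside $I$. Both are restrictions of elements of $A$, so they have $\ell_1$ norm at most $tn$. The number of integer vectors with at most $d$ nonzero entries and $\ell_1$ norm at most $tn$ is at most
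\begin{equation}
 \binom nd2^d\binom{\lfloor tn\rfloor+d}{d}\le\Big(\frac{2e^2(t+1)n^2}{d^2}\Big)^{d}\le\Big(\frac{2e^2(t+1)}{\nu^2}\Big)^{\nu n}.
\end{equation}
For small $\nu_0$, this is at most $2^{\gamma n/2}$. Hence $A$ shatters at most $2^{\gamma n}$ boxes of dimension at most $d$, and so it shatters one of larger dimension. Dropping coordinates, we obtain a shattered box $\prod_{j\in I}\{p_j,q_j\}$ with $|I|=d$.

\smallskip
\noindent\textit{Choosing the vectors.}\enspace
Let $N$ be a $(d-1)\times\ell$ matrix with independent uniform entries in $\{0,1\}$. If $c\in\Z^\ell$ has $h\ge1$ nonzero entries, Erd\H{o}s's Littlewood--Offord inequality~\cite{Erdos} states that a given row is orthogonal to $c$ with probability at most $2^{-h}\binom{h}{\lfloor h/2\rfloor}$. This is at most $\min\{1/2,h^{-1/2}\}$. We treat $h\le\sqrt n$ and $h>\sqrt n$ separately. The probability that $Nc=0$ for some nonzero $c\in\{-K,\ldots,K\}^\ell$ is then at most
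\begin{equation}
 \big((2K+1)\ell\big)^{\sqrt n}\,2^{-(d-1)}+(2K+1)^\ell\,n^{-(d-1)/4}.
\end{equation}
This tends to zero, because $\ell=O(n)$ and $d=\Omega(n)$. Fix a matrix $N$ for which no such $c$ exists.

Pick $j_0\in I$ and a nonzero $y_0\in\{p_{j_0},q_{j_0}\}$, and index the rows of $N$ by $I\setminus\{j_0\}$. Since the box is shattered, there are $b_1,\ldots,b_\ell\in A$ with
\begin{equation}
 (b_l)_{j_0}=y_0,\qquad(b_l)_j=p_j+(q_j-p_j)N_{jl}\quad(j\in I\setminus\{j_0\}).
\end{equation}
Suppose that $\sum_lc_lb_l$ vanishes on $I$, with integers $|c_l|\le K$. The coordinate $j_0$ gives $\sum_lc_l=0$. The other coordinates then give $Nc=0$, so $c=0$.
\end{proof}

\subsection{The random ensemble}

Write $\vol(x)$ for the volume of the ball of radius $x\sqrt n$ in $\mathbb R^n$. For fixed $x>0$,
\begin{equation}\label{eq:vol}
 (2\pi e x^2)^{n/2}\,2^{-o(n)}\le\vol(x)\le(2\pi e x^2)^{n/2}.
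\end{equation}
Put $\gamma=\eta/6$. For $t\ge1$, define $s$ by
\begin{equation}\label{eq:st}
 \pi e\,(t+1)\,s=2^{-2\gamma}.
\end{equation}
We fix any $t$ large enough that
\begin{equation}\label{eq:tlarge}
 \frac{t-1/2}{t+1}\ge2^{-\gamma/4},\qquad e^{4s}\sum_{y\in\Z}e^{-y^2/s}\le2^{\gamma/2}.
\end{equation}
All constants are fixed before $n$, which is taken sufficiently large.

Let $M$ be symmetric, with the entries on and above the diagonal independent and uniform in $[0,2)$. Define
\begin{equation}
 \mathcal Y=\{b\in\Z^n\setminus\{0\}:\|b\|\le t\sqrt n\},\qquad
 V_M=\{b\in\mathcal Y:\|\theta(b)\|\le s\sqrt n\}.
\end{equation}
The label of $b\in V_M$ is $(a(b),b)\bmod2$. Unit cubes centered at $\mathcal Y\cup\{0\}$ cover the ball of radius $(t-1/2)\sqrt n$. Cubes of side two centered at the points of $\mathcal Y$ in one residue class modulo two have disjoint interiors and lie in the ball of radius $(t+1)\sqrt n$. Therefore
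\begin{equation}\label{eq:Ycount}
 |\mathcal Y|+1\ge\vol(t-1/2),\qquad
 |\mathcal Y\cap(y+2\Z^n)|\le2^{-n}\vol(t+1)\quad\text{for all }y\in\Z^n.
\end{equation}

\begin{lemma}\label{lem:many}
With probability at least $2^{-O(n)}$, we have $|V_M|\ge2^{(1-3\gamma)n}$.
\end{lemma}

\begin{proof}
Fix $b\in\mathcal Y$ and an index $j$ with $b_j\ne0$. Condition on the entries of $M$ outside row and column $j$. The entries $M_{j'j}$ with $j'\ne j$ make the coordinates $(Mb)_{j'}$ independent and uniform modulo one. Given these entries, $M_{jj}$ makes $(Mb)_j$ uniform modulo one. Hence $\theta=\theta(b)$ is uniform in $[-1/2,1/2]^n$.

The number of $y\in\Z^n$ with $\|y-\theta\|\le s\sqrt n$ has mean $\vol(s)$. It is zero unless $\|\theta\|\le s\sqrt n$, because $0$ is an integer vector nearest to $\theta$. When it is nonzero, it is at most
\begin{equation}
 |\{y\in\Z^n:\|y\|^2\le4s^2n\}|\le e^{4sn}\sum_{y\in\Z^n}e^{-\|y\|^2/s}\le2^{\gamma n/2}.
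\end{equation}
Thus $\Pr(b\in V_M)\ge2^{-\gamma n/2}\vol(s)$. Equations~\eqref{eq:vol}--\eqref{eq:Ycount} give
\begin{equation}
 \E|V_M|\ge\big(2\pi e(t-1/2)s\big)^n\,2^{-\gamma n/2-o(n)}\ge2^{(1-11\gamma/4)n-o(n)}\ge2\cdot2^{(1-3\gamma)n}.
\end{equation}
Since $|V_M|\le|\mathcal Y|=2^{O(n)}$, the event in the lemma has probability at least $1/|\mathcal Y|$.
\end{proof}

\begin{lemma}\label{lem:evasive}
Let $L\subseteq\F_2^{2n}$ be a subspace of dimension $n$. The probability that more than $2^{\gamma n}$ elements of $V_M$ have their label in $L$ is at most $2^{n-4n^2}$.
\end{lemma}

\begin{proof}
\textit{A majorant.}\enspace
The function $e^{-x^2/(2s^2)}$ on $[-1,1]$ extends to a continuous function of period two, whose mean is strictly less than $\sqrt{\pi/2}\,s$. By the Weierstrass approximation theorem, there is a real trigonometric polynomial $f(x)=\sum_{|c|\le K}f_ce^{i\pi cx}$ with
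\begin{equation}
 f(x)\ge e^{-x^2/(2s^2)}\quad(|x|\le1),\qquad f_0\le\sqrt{\pi/2}\,s.
\end{equation}
Its degree $K$ depends only on $s$, and $f$ is positive everywhere. Take $\nu_0$ from Lemma~\ref{lem:diss} and choose $\nu\in(0,\nu_0]$ with $s^{-\nu}\le2^\gamma$. Put $d=\lfloor\nu n\rfloor$ and $\ell=\lceil4n/\gamma\rceil$.

\smallskip
\noindent\textit{Witnesses.}\enspace
Let $\mathcal T$ be the set of pairs $(\bar a,b)\in\{0,1\}^n\times\mathcal Y$ that lie in $L$ modulo two. By Eq.~\eqref{eq:Ycount} and $|L|=2^n$,
\begin{equation}\label{eq:Tcount}
 |\mathcal T|\le\vol(t+1).
\end{equation}
A \emph{witness} consists of a set $I$ of $d$ coordinates and pairs $(\bar a_1,b_1),\ldots,(\bar a_\ell,b_\ell)\in\mathcal T$ such that the restrictions of the $b_l$ to $I$ are $K$-dissociated. The set of witnesses does not depend on $M$, and it has at most $2^n|\mathcal T|^\ell$ elements. A witness \emph{occurs} if $b_l\in V_M$ and $a(b_l)\equiv\bar a_l\pmod2$ for all $l$. By Lemma~\ref{lem:diss}, the event in the statement implies that some witness occurs.

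\smallskip
\noindent\textit{The probability of one witness.}\enspace
Fix a witness and consider the positive random variable
\begin{equation}
 Y=\prod_{j\notin I}\prod_{l=1}^\ell f\big((\bar a_l-Mb_l)_j\big).
\end{equation}
If the witness occurs, then $\bar a_l-Mb_l\equiv\theta(b_l)\pmod2$, and so
\begin{equation}
 Y\ge\prod_le^{-\|\theta(b_l)\|^2/(2s^2)}\ge e^{-n\ell/2}.
\end{equation}
To compute $\E Y$, condition on all entries of $M$ except $M_{jj'}=M_{j'j}$ with $j\notin I$ and $j'\in I$. The factor of $Y$ indexed by $j\notin I$ then depends only on $(M_{jj'})_{j'\in I}$, so these factors are independent. Expand one of them as a sum over $c\in\{-K,\ldots,K\}^\ell$. The term indexed by $c$ is a constant times
\begin{equation}
 \prod_{j'\in I}\exp\Big(-i\pi M_{jj'}\sum\nolimits_lc_l(b_l)_{j'}\Big).
\end{equation}
Its mean is zero unless $\sum_lc_lb_l$ vanishes on $I$, which forces $c=0$. Each factor therefore has mean $f_0^\ell$, and $\E Y=f_0^{(n-d)\ell}$. By Markov's inequality, the witness occurs with probability at most $(e^{n/2}f_0^{\,n-d})^\ell$.

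\smallskip
\noindent\textit{Union bound.}\enspace
Equations~\eqref{eq:vol}, \eqref{eq:st} and~\eqref{eq:Tcount} give
\begin{equation}
 |\mathcal T|\,e^{n/2}f_0^{\,n-d}\le\big(\pi e(t+1)s\big)^n\big(\sqrt{\pi/2}\,s\big)^{-d}\le2^{-2\gamma n}s^{-\nu n}\le2^{-\gamma n}.
\end{equation}
Hence some witness occurs with probability at most $2^n2^{-\gamma n\ell}\le2^{n-4n^2}$.
\end{proof}

\subsection{Selecting the observables}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
There are at most $2^{2n^2}$ subspaces of dimension $n$ in $\F_2^{2n}$. By Lemma~\ref{lem:evasive}, the probability that any of them contains the labels of more than $2^{\gamma n}$ elements of $V_M$ is at most $2^{n-2n^2}$. This is smaller than the probability in Lemma~\ref{lem:many}. We can therefore fix $M$ such that $|V_M|\ge2^{(1-3\gamma)n}$ and every such subspace contains the labels of at most $2^{\gamma n}$ elements.

Retain each element of $V_M$ independently with probability $2^{-2\gamma n}$, and put $q=\lceil3n/\gamma\rceil$. For a given subspace, the probability of retaining $q$ elements with labels in it is at most $(2^{\gamma n}2^{-2\gamma n})^q\le2^{-3n^2}$. By a union bound and Chebyshev's inequality, there is an outcome with at least $2^{(1-5\gamma)n}/2$ retained elements in which every subspace of dimension $n$ contains the labels of fewer than $3n/\gamma$ of them.

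In particular, each label is repeated fewer than $3n/\gamma$ times. Keep one element for each nonzero label that appears. At least $\gamma2^{(1-5\gamma)n}/(6n)-1$ elements remain, and from these we select $v=\lceil2^{(1-6\gamma)n}\rceil=\lceil2^{(1-\eta)n}\rceil$. They define distinct Pauli observables, none equal to the identity.

The labels of commuting observables span an isotropic subspace, whose dimension is at most $n$. Hence $\alpha(G)\le3n/\gamma=18n/\eta$. By Eq.~\eqref{eq:integer}, the vectors $z(b)$ form a lattice representation on all vertices of $G$. Equations~\eqref{eq:short} and~\eqref{eq:st} give
\begin{equation}\label{eq:energy}
 \frac\pi2\|z(b)\|^2=\frac\pi2\Big(\frac{\|b\|^2}{\lambda}+\lambda\|\theta(b)\|^2\Big)\le\pi stn\le2^{-2\gamma}\,\frac ne .
\end{equation}
This single profile is at least $e^{-n/e}$ at every vertex, so $\lat(G)\le e^{n/e}$. The remaining claims follow from Theorem~\ref{thm:bound} and $\chi_f(G)\ge v/\alpha(G)$.
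\end{proof}

\section{An upper bound on the separation}
\label{sec:C}

For a nonempty set $A\subseteq\F_2^{2n}$, let $\mathcal E(A)$ be the number of quadruples in $A^4$ with sum zero. We use two published results.
\begin{itemize}
 \item The Balog--Szemer\'edi--Gowers theorem~\cite[Sec.~2.5]{TV}. If $\mathcal E(A)\ge|A|^3/K$, then some $A'\subseteq A$ has $|A'|\ge(2K)^{-C_1}|A|$ and $|A'+A'|\le(2K)^{C_1}|A'|$, where $C_1$ is an absolute constant.
 \item The polynomial Freiman--Ruzsa theorem~\cite{GGMT}. If $|A'+A'|\le K'|A'|$, then $A'$ is covered by at most $2K'^{12}$ cosets of a subspace of size at most $|A'|$.
\end{itemize}
Take the span of the coset that meets $A'$ in the most points. This shows that, for an absolute constant $C\ge1$,
\begin{equation}\label{eq:pfr}
 \mathcal E(A)\ge|A|^3/K\quad\Longrightarrow\quad|H|\le2|A|\ \text{ and }\ |A\cap H|\ge(2K)^{-C}|A|\ \text{ for some subspace }H.
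\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Write $\chi=\chi_f(G)$ and choose $w\in\mathcal D$ with $\alpha(G,w)=1/\chi$. In particular, $w_i\le1/\chi$ for all $i$. By Eq.~\eqref{eq:delta}, some state satisfies $\sum_iw_i\langle S_i\rangle^2\ge\delta$. Identify the vertices with their labels and let
\begin{equation}
 A=\{i:\ \langle S_i\rangle^2\ge\delta/4,\ \ w_i\ge2^{-n}\delta/4\}.
\end{equation}
Since $\sum_iw_i=1$ and $\sum_i\langle S_i\rangle^2\le2^n$, the vertices outside $A$ contribute at most $\delta/2$ to $\sum_iw_i\langle S_i\rangle^2$. Hence $|A|\ge\delta\chi/2$.

The operator $B=\sum_{i\in A}\operatorname{sgn}(\langle S_i\rangle)S_i$ has norm at least $|A|\sqrt\delta/2$. A product of four Pauli observables is traceless unless their labels sum to zero, so
\begin{equation}
 \delta^2|A|^4/16\le\tr B^4\le2^n\mathcal E(A).
\end{equation}
Thus Eq.~\eqref{eq:pfr} applies with $K=32\cdot2^n/(\delta^3\chi)$ and provides a subspace $H$.

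After a Clifford transformation, $H$ consists of all Pauli strings on $r$ qubits, tensored with all $Z$ strings on $r'$ further qubits. Here $|H|=2^{2r+r'}$. The squared expectation values of these strings sum to at most $2^{r+r'}=2^{-r}|H|$, because the reduced state, dephased on the $r'$ qubits, has purity at most one. Therefore
\begin{equation}
 \frac\delta4(2K)^{-C}|A|\le2^{1-r}|A|,\qquad\text{that is,}\qquad2^r\le8(2K)^C/\delta.
\end{equation}
The Pauli strings on $r$ qubits are covered by $2^r+1\le2^{r+1}$ commuting classes~\cite{MUB}, and hence so is $H$. One class contains at least $\delta(2K)^{-2C}|A|/16$ elements of $A$. These form an independent set, whose weight is at most $1/\chi$. It follows that
\begin{equation}
 \frac1\chi\ge\frac{\delta}{4\cdot2^n}\cdot\frac{\delta(2K)^{-2C}}{16}\cdot\frac{\delta\chi}{2}=\frac12(2K)^{-2C-1}.
\end{equation}
With $c=1/(2C+1)$, this says $(\chi/2)^c\le64\cdot2^n/(\delta^3\chi)$, which gives the first claim.

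If $\chi\le2^{(1-c/4)n}$, the second claim follows from $\delta\le1$. Otherwise, the first claim gives $\delta^3\le128\cdot2^{-cn/2}$, and we conclude with $\chi\le2^n+1$.
\end{proof}

\section{Block local measurements}
\label{sec:D}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $g^{[j]}$ be a profile of $G_j$ for each block $j$. As in Sec.~\ref{sec:A}, Lemma~\ref{lem:ancilla}(b) gives a random state $\sigma_j$ on block $j$ with $\E\langle S_{i,j}\rangle_{\sigma_j}^2\ge g_i^{[j]}$ for all $i$. Choose these states independently. The product state $\sigma=\bigotimes_j\sigma_j$ then satisfies
\begin{equation}
 \E\langle S_i\rangle_\sigma^2\ge\prod_jg_i^{[j]}.
\end{equation}
The argument of Eq.~\eqref{eq:cover}, with the maximum restricted to product states, gives $\delta_\tau\ge1/\lat^{(\tau)}$. An independent set of $G^{(\tau)}$ is independent in every $G_j$, so its indicator vector is a product profile. Hence $\lat^{(\tau)}\le\chi_f(G^{(\tau)})$.

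For the second claim, apply Theorem~\ref{thm:gap} on $m$ qubits with $\eta/2$ in place of $\eta$. For large $m$, we obtain a set $\mathcal S_0$ with graph $G_0$ such that $|\mathcal S_0|/\alpha(G_0)\ge2^{(1-\eta)m}$. By Eq.~\eqref{eq:energy}, $G_0$ has a profile that is everywhere at least $e^{-m/e}$.

Take all $k$-fold tensor products of elements of $\mathcal S_0$. Using this profile in each block gives a product profile that is everywhere at least $e^{-n/e}$, so $\delta_\tau\ge e^{-n/e}$. An independent set of $G^{(\tau)}$ projects to an independent set of $G_0$ in each block, so it has at most $\alpha(G_0)^k$ elements. Therefore $\chi_f(G^{(\tau)})\ge(|\mathcal S_0|/\alpha(G_0))^k\ge2^{(1-\eta)n}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:circuit}}
\label{sec:E}

\subsection{The circuit}

We use the set constructed in Sec.~\ref{sec:B}, where $t$ may be any sufficiently large constant. Fix a vertex $b$ and write $a=a(b)$ and $\theta=\theta(b)$.

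First let each register be $\ell^2(\Z)$, and put $U_b=\bigotimes_jT^{b_j}R^{a_j}$. Since $RT=-TR$, these unitaries have the same commutation relations as the Pauli observables. The state in Eq.~\eqref{eq:ancilla} has amplitudes $e^{i\pi y\cdot My/2}\prod_j\phi(y_j)$, where $\phi(y)\propto e^{-\pi y^2/(2\lambda)}$ is a unit vector. Therefore
\begin{equation}\label{eq:overlap}
 \langle\Phi|U_b|\Phi\rangle=e^{-i\pi b\cdot Mb/2}\prod_{j=1}^n\sum_{y\in\Z}\phi(y+b_j)\,\phi(y)\,e^{i\pi\theta_jy}.
\end{equation}
By Poisson summation, the modulus of the $j$-th factor equals
\begin{equation}
 e^{-\pi b_j^2/(4\lambda)}\,
 \frac{\big|\sum_{h\in\Z}(-1)^{hb_j}e^{-\pi\lambda(h-\theta_j/2)^2}\big|}{\sum_{h\in\Z}e^{-\pi\lambda h^2}}.
\end{equation}
Since $|\theta_j|\le1/2$, the $h$-th term of the numerator is at most $e^{-\pi\lambda h^2/2}$ times the term $h=0$ in absolute value. Put $\omega=\sum_{h\ne0}e^{-\pi\lambda h^2/2}$, which tends to zero as $t\to\infty$. For a sufficiently large constant $t$, Eq.~\eqref{eq:energy} gives
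\begin{equation}\label{eq:signal}
 |\langle\Phi|U_b|\Phi\rangle|^2\ge\Big(\frac{1-\omega}{1+\omega}\Big)^{2n}e^{-\pi\|z(b)\|^2/2}\ge\exp(-2^{-\gamma}n/e).
\end{equation}

Now restrict $\phi$ to $|y|\le n$ and renormalize. This changes $|\Phi\rangle$ by $e^{-\Omega(n^2)}$ in norm. By Eq.~\eqref{eq:signal}, the new overlap $u_b$ satisfies $|u_b|^2\ge e^{-n/e}$ for large $n$. Replace each register by the cyclic register $\Z_Q$, where $Q$ is a power of two with $4n\le Q<8n$. The relation $RT=-TR$ still holds, because $Q$ is even. The overlap $u_b$ is unchanged, because $|b_j|\le t\sqrt n\le n$ excludes any contribution from wrapping around. It is given by Eq.~\eqref{eq:overlap} with the truncated $\phi$.

The observable $S_b$ indexed by $b$ satisfies
\begin{equation}
 S_b\otimes U_b=\pm\,i^{a\cdot b}\prod_j(X_j\otimes T_j)^{b_j}(Z_j\otimes R_j)^{a_j},
\end{equation}
with a known sign, and all factors on the right commute. The outcomes of step~2 in the main text thus determine an outcome $\xi_b$ of $S_b\otimes U_b$, with mean $u_b\langle S_b\rangle_\rho$. The estimator $\operatorname{Re}(\xi_b/u_b)$ is unbiased and bounded by $e^{n/(2e)}$ in absolute value. By Hoeffding's inequality and a union bound over the $v\le2^n$ observables, $O(ne^{n/e}/\epsilon^2)$ rounds suffice.

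It remains to count gates. Preparing $\phi$ on one register takes $O(Q)=O(n)$ gates. In two's complement, each $y_j$ is a linear function of $O(\log n)$ bits. Hence the phase $e^{i\pi y\cdot My/2}$ is a product of $O(n^2\log^2n)$ diagonal gates on one or two qubits. For each $j$, we first measure $Z_j\otimes R_j$, which is the parity of two qubits, without further disturbance. We then measure $X_j$ and, after a Fourier transform of $O(\log^2n)$ gates, $T_j$. The product of the last two outcomes is the outcome of $X_j\otimes T_j$. The total is $O(n^2\log^2n)$ gates and $O(n\log n)$ ancilla qubits.

\subsection{Stabilizer protocols}

Refining the outcomes of a measurement can only help, so assume that every effect is proportional to the projector onto a stabilizer state $\psi_o$. Compare the inputs $\rho_0=\id/2^n$ and $\rho_i=(\id+3\epsilon S_i)/2^n$. In any one round, their outcome distributions satisfy
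\begin{equation}
 p_i(o)=p_0(o)\big(1+3\epsilon\langle S_i\rangle_{\psi_o}\big),\qquad\sum_op_0(o)\langle S_i\rangle_{\psi_o}=0.
\end{equation}
The Pauli observables with nonzero expectation in a stabilizer state commute, so $\sum_i\langle S_i\rangle_{\psi_o}^2\le\alpha(G)$. Using $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, we bound the average relative entropy by
\begin{equation}
 \frac1v\sum_i\mathrm{KL}(p_0\|p_i)\le9\epsilon^2\alpha(G)/v.
\end{equation}
This holds whatever the earlier outcomes were. By the chain rule, after $N$ adaptive rounds there is an $i$ for which the transcripts under $\rho_0$ and $\rho_i$ have relative entropy at most $9\epsilon^2N\alpha(G)/v$. A successful estimator distinguishes $\rho_0$ from $\rho_i$ with probability at least $2/3$ on each input. By Pinsker's inequality, this relative entropy is then at least $2/9$. Hence
\begin{equation}
 N\ge\frac{2v}{81\epsilon^2\alpha(G)}=\Omega\Big(\frac{\eta\,2^{(1-\eta)n}}{n\epsilon^2}\Big),
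\end{equation}
which completes the proof of Theorem~\ref{thm:circuit}.\qed

\section{Uncertainty relations and large expectation values}
\label{sec:F}

\begin{proof}[Proof of Corollary~\ref{cor:app}]
Take the sets of Theorem~\ref{thm:gap}. Uniform weights in Eq.~\eqref{eq:delta} give $\beta(G)\ge v\delta\ge ve^{-n/e}$. Since $1/(e\ln2)=0.53073\ldots$, the choice $\eta=10^{-4}$ proves (i).

For (ii), suppose that Eq.~\eqref{eq:kappa} holds with $C=2^{o(n)}$. Increasing $\kappa$ only weakens it, so we may assume $\kappa>2$. Let $\rho$ attain $\beta(G)$, and list the numbers $|\langle S_i\rangle_\rho|$ as $m_1\ge\cdots\ge m_v$. For $0<\epsilon<m_j$, the graph $G_\epsilon(\rho)$ contains an induced subgraph of $G$ on $j$ vertices, so $j/\alpha(G)\le C\epsilon^{-\kappa}$. Thus $m_j\le(C\alpha(G)/j)^{1/\kappa}$, and
\begin{equation}
 ve^{-n/e}\le\sum_{j=1}^vm_j^2\le\frac{(C\alpha(G))^{2/\kappa}}{1-2/\kappa}\,v^{1-2/\kappa}.
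\end{equation}
Since $C\alpha(G)=2^{o(n)}$ and $v\ge2^{(1-\eta)n}$, letting $n\to\infty$ gives $\kappa\ge2(1-\eta)e\ln2$. Finally, let $\eta\to0$.
\end{proof}

\end{document}
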